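# A Sharp Mesh Threshold for Infeasible Local Minimizers of the $\ell_1$ Penalty Function under Generalized Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretized multi-marginal optimal transport leads to optimization over $n$ doubly stochastic matrices of order $K$ with pairwise disjoint supports. Hu and Liu proved that the $\ell_1$ penalty for these constraints preserves the global solutions. We ask how fine the mesh must be for every *local* minimizer of the penalty problem to be feasible, and show that the answer is $K=6n+O(1)$. If $K\ge 6n-4$ and the penalty parameter exceeds an explicit bound, every second-order stationary point is feasible. If $3n+14\le K\le 6n-28$, the penalty term itself has an infeasible local minimizer, built from the affine plane of order three. Extreme points do not reveal this threshold, since $K\ge 2n$ suffices for them. Equal masses are essential: for three blocks, an arbitrarily small change of one mass creates infeasible local minimizers on every fine mesh.

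## 1 Introduction

A Mathematical Program with Generalized Complementarity Constraints (MPGCC) seeks nonnegative variable blocks with pairwise disjoint supports. We study the MPGCC

$$
\begin{array}{cl}
\min\limits_{Z} & f(Z)\\
\text{s. t.} & X_i\mathbf 1=\mathbf 1,\ \ X_i^\top\mathbf 1=\mathbf 1,\ \ \mathrm{Tr}(X_i)=0,\ \ X_i\ge0,\quad i=1,\dots,n,\\
& \langle X_i,X_j\rangle=0,\quad i\ne j,
\end{array}\tag{P}
$$

where $Z=(X_1,\dots,X_n)$, $X_i\in\mathbb R^{K\times K}$, and $2\le n<K$. This model describes $n+1$ electrons on a mesh of $K$ elements of equal mass [3]. With $n=3$ and the Coulomb objective, it is the instance examined in [4, Section 2]. Cyclic shifts show that (P) is feasible.

Let $\Omega$ be the polytope defined by the first line of constraints. The $\ell_1$ penalty problem is

$$
\min_{Z\in\Omega}\ f_\beta(Z):=f(Z)+\beta p(Z),\qquad p(Z):=\sum_{i<j}\langle X_i,X_j\rangle. \tag{P$_\beta$}
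$$

Hu and Liu [4] showed that, for multi-affine $f$ and large $\beta$, the two problems have the same global solutions. On fine meshes, however, (P$_\beta$) is treated by local solvers [3]. A local minimizer of (P$_\beta$) with $p=0$ is a local minimizer of (P). One with $p>0$ places two electrons in the same element, and we call it a *trap*.

We call $(n,K)$ *trap-free* if, for every multi-affine $f$, problem (P$_\beta$) has no trap for all sufficiently large $\beta$. Our aim is to find

$$K^*(n):=\min\{K_0>n:\ (n,K)\text{ is trap-free for all }K\ge K_0\}.$$

It is not evident that this number is finite. A single block can spread over a whole row, however large $K$ is, and so obstruct all the others.

### 1.1 Literature Review

Earlier work on local minimizers of penalty problems falls into two groups.

The first treats general constraints. As recounted by Kalmoun [6], Luo, Pang, Ralph and Wu [7] asked when a penalty problem has the same local minimizers as the original one. Scholtes and Stöhr [8] excluded infeasible minimizers when the penalty term decreases at a uniform rate at every infeasible point. Kalmoun [6] gives counterexamples and sharp parameters for the gap penalty of bilevel programs with a strongly monotone lower level. Criteria based on first-order descent do not apply to (P): for every $K$, the choice $X_i=(\mathbf 1\mathbf 1^\top-I)/(K-1)$ is an infeasible stationary point of $p$. Anitescu, Tseng and Wright [2] use second-order conditions to obtain exact complementarity under regularity assumptions. Their analysis does not exclude infeasible limits.

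The second group uses the same penalty term over simpler sets. Wang, Chang, Cui and Pang [9, Theorem 1] prove that local minimizers are feasible for orthogonal nonnegative matrix factorization, where only sign constraints remain. Jiang, Meng, Wen and Chen [5] study exactness over nonnegative spheres. In both settings one entry can be varied by itself, up to normalization. In (P), entries can move only along cycles of the support, and cycles of two blocks can overlap without producing negative curvature.

For (P) itself, [4] treats global solutions, and [3] proves convergence of a block method to first-order points of (P$_\beta$). We know of no earlier result that excludes traps on fine meshes.

### 1.2 Contributions

We prove that

$$6n-27\le K^*(n)\le 6n-4.$$

The lower bound holds for $n\ge14$ and already for $f\equiv0$. The upper bound holds for all $n\ge2$, comes with an explicit penalty parameter, and covers all second-order stationary points. In particular, the instance of [4] has no traps when $K\ge14$ and $\beta$ is large.

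The constant $6$ comes from an inequality for graphs with mutually orthogonal cycle spaces (Lemma 3), for which the affine plane of order three is extremal. We also show that the upper bound fails under arbitrarily small changes of the masses.

### 1.3 Notations and Organization

A *cell* is a position $(r,c)$, and $X(r,c)$ is the corresponding entry. For $Z\in\Omega$ we use the following objects.

- $Y_i:=\sum_{j\ne i}X_j$. Its row and column sums equal $n-1$.
- $G_i$ is the bipartite graph on the $K$ rows and $K$ columns with edge set $\operatorname{supp}X_i$.
- $\mathcal D_i$ is the space of matrices supported in $\operatorname{supp}X_i$ with zero row and column sums. It is spanned by the *signed cycles* of $G_i$, whose entries alternate between $1$ and $-1$ along a cycle.

The space $\mathcal D:=\prod_i\mathcal D_i$ is parallel to the smallest face of $\Omega$ containing $Z$. We have

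$$p(Z+D)=p(Z)+\sum_i\langle Y_i,D_i\rangle+p(D).\tag{1.1}$$

We call $Z$ *flat* if $p$ is constant on that face. By (1.1), this means

$$\langle Y_i,D_i\rangle=0,\quad \langle D_i,D_j\rangle=0\qquad\text{for all }D_i\in\mathcal D_i,\ D_j\in\mathcal D_j,\ i\ne j.\tag{1.2}$$

Besides Birkhoff's theorem, we use two standard facts. The first follows from Hall's theorem, and the second is flow decomposition [1, Section 3.5].

**(H)** If each row and column of an $m\times m$ array has at most $m/2$ forbidden cells, some permutation avoids all forbidden cells.

**(F)** A nonnegative flow on an acyclic digraph is a nonnegative combination of directed paths, each leading from a node with positive net outflow to a node with negative net outflow.

Section 2 constructs traps, Section 3 proves the upper bound, and Section 4 concludes.

## 2 Traps That Persist for Every Penalty Parameter

In the first construction, two blocks collide in nine cells, and no motion within their supports changes the total collision. The other blocks collide with nothing, but make every remaining cell too expensive to enter.

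**Theorem 1.** *Let $3n+14\le K\le6n-28$. Then $p$ has a local minimizer $Z$ over $\Omega$ with $p(Z)=1$.*

*Proof.* The hypothesis gives $n\ge14$ and $K-27\ge2n$. We construct doubly stochastic matrices $X_1,\dots,X_n$ and a permutation matrix $P_0$ whose support avoids theirs. A permutation of the columns then turns $P_0$ into $I$ without changing $p$. Accordingly, we call the cells outside $\operatorname{supp}P_0$ *admissible*.

Index both rows and columns by $H\sqcup L\sqcup U$, where

$$H=\mathbb F_3^2,\qquad L=\mathbb F_3\times\{\pm1\},\qquad |U|=K-15,$$

and put $W:=L\cup U$.

**Step 1: a partition of $U$.** Set $q=n-6$, $s=\lfloor|U|/3\rfloor$ and $d=s-q$. The hypothesis gives $q<s\le2q-3$, so $2d+2\le s-1$.

Split $U$ into $s$ *classes*, all of size $3$ except possibly one of size $4$ or $5$. Label $2d+2$ of the triples as $T_{\pm1},\dots,T_{\pm(d+1)}$, and let $U'$ be the union of the unlabeled classes. Define $h=k$ on $T_k$ and $h=0$ on $U'$.

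Call each set $T_k\cup T_{-k-1}$, $1\le k\le d$, a *double bundle*, and each remaining class a *single bundle*. There are $s-d=q$ bundles, denoted by $U_j$, $j\in\mathbb Z_q$. For small $\varepsilon>0$ and $t\in U_j$, let

$$\theta(t)=\begin{cases}\frac16+\varepsilon\left(h(t)+\frac12\right),&U_j\text{ double},\\[2pt] 1/|U_j|,&U_j\text{ single}.\end{cases}$$

Then $0<\theta\le1/3$, and $\theta$ sums to $1$ on every bundle.

Let $\pi$ be a permutation of $U$ whose cycles are the classes. Choose a permutation $\iota$ of $U$ that moves every point out of its class and maps $T_k$ onto $T_{-k}$ whenever $T_k$ lies in a double bundle. Such an $\iota$ exists: the undetermined part is a bijection from $T_{d+1}\cup T_{-1}\cup U'$ onto $T_{-d-1}\cup T_1\cup U'$. No class fills more than half of these sets, so (H) applies.

**Step 2: the colliding blocks.** Let $\chi(k)\in\{-1,0,1\}$ represent $k\in\mathbb F_3$. Define $A_1,A_2\in\mathbb R^{H\times L}$ by

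$$A_1\big((k,l),(k,e)\big)=\frac{1+e\chi(l-k)}3,\qquad A_2\big((k,l),(l+1,e)\big)=\frac{1-e\chi(l-k)}3,$$

with all other entries zero. Both have row sums $2/3$, column sums $1$, and at most two positive entries in each row. Their supports are disjoint. Indeed, a common cell requires $k=l+1$, and then $A_1$ uses only $e=-1$ while $A_2$ uses only $e=1$.

The map $\sigma(k,l)=(k+l,k-l)$ is a bijection of $H$. For $i=1,2$, $\alpha\in H$, $\lambda\in L$ and $t\in U$, set

$$X_i(\alpha,\alpha)=\tfrac13,\quad X_i(\alpha,\lambda)=A_i(\alpha,\lambda),\quad X_i(\lambda,\alpha)=A_i(\sigma\alpha,\lambda),\quad X_i(\pi^it,t)=1,$$

with all other entries zero. These two matrices are doubly stochastic, and their supports meet exactly in the nine cells $(\alpha,\alpha)$.

Let $X_i'$ be any doubly stochastic matrix supported in $\operatorname{supp}X_i$, and put $\xi_i(\alpha)=X_i'(\alpha,\alpha)$. The three rows of $H$ with first coordinate $k$ carry mass $3$ of $X_1'$. Exactly $2$ of it lies in the columns $(k,\pm1)\in L$. Hence $\xi_1$ sums to $1$ on each affine line $k=\text{const}$. The same count shows that $\xi_1$ sums to $1$ on the lines $k+l=\text{const}$, and that $\xi_2$ sums to $1$ on the lines $l=\text{const}$ and $k-l=\text{const}$.

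Thus, in each of the four directions, one of $\xi_1,\xi_2$ has all line sums equal to $1$, and the other has total mass $3$. Each point lies on four lines, and two distinct points lie on exactly one. Summing over the twelve lines $\Lambda$ gives

$$12=\sum_\Lambda\xi_1(\Lambda)\,\xi_2(\Lambda)=3\langle\xi_1,\xi_2\rangle+9.$$

Therefore

$$\langle X_1',X_2'\rangle=1.\tag{2.1}$$

**Step 3: the other blocks.** We name the remaining $n-2=q+4$ blocks $B_j$, $j\in\mathbb Z_q$, and $C_1,\dots,C_4$.

For $a\in\{0,1,2\}$, $\alpha\in\{a\}\times\mathbb F_3\subset H$ and $t\in U_{j+a}$, set

$$B_j(\alpha,t)=B_j(\iota\pi^at,\alpha)=\theta(t),\qquad B_j(\iota\pi^at,t)=1-3\theta(t).$$

The sets $\iota\pi^a(U_{j+a})=\iota(U_{j+a})$, $a=0,1,2$, are disjoint. So every row and column of $B_j$ used so far sums to $1$. These are all rows and columns of $H$, together with equally many rows and columns of $W$, at most $18$ of each.

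Every cell of $H\times U$ and $U\times H$ belongs to exactly one $B_j$. The cells $(\iota\pi^at,t)$ are distinct for distinct pairs $(a,t)$. They avoid $X_1$ and $X_2$, because $\iota\pi^at$ lies outside the class of $t$.

The eight nonzero translations of $H$ partition the off-diagonal cells of $H\times H$. Give two translations, with weight $1/2$, to each of $C_1,C_2,C_3$. Give one, with weight $1$, to $P_0$, and reserve the last for $C_4$.

Now complete the $B_j$, then $C_1,C_2,C_3$ and $P_0$, one at a time. For each matrix, place a permutation on its unused rows and columns of $W$, avoiding all occupied cells. Each of the $n$ matrices other than $C_4$ occupies at most one cell in any row or column of $W\times W$. The arrays to be filled have order at least $K-27\ge2n$, so (H) applies.

Let $\mathcal A$ be the set of cells still unoccupied. It consists of the reserved translation, some cells of $W\times W$, and some cells of $H\times L$ and $L\times H$. The last two parts meet every row and every column of $H$, respectively.

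Every cell of $\mathcal A$ lies on a permutation contained in $\mathcal A$:

- For a cell of $H\times H$ or $W\times W$, take it together with the reserved translation and complete by (H).
- For a cell of $H\times L$ or $L\times H$, replace one cell $(\alpha,\alpha')$ of that translation by two cells $(\alpha,\lambda),(\lambda',\alpha')\in\mathcal A$, one of which is the given cell. Then complete by (H).

Let $Q$ be a permutation matrix supported in $\mathcal A$ and containing the reserved translation. Let $\bar Q$ be the average of all permutation matrices supported in $\mathcal A$, and put $C_4=(Q+\bar Q)/2$.

This defines $Z$. All the combinatorial choices can be made independently of the small parameter $\varepsilon$. Only $X_1$ and $X_2$ overlap, so (2.1) shows that $Z$ is flat and $p(Z)=1$. Moreover, $S:=\sum_iX_i$ is bounded below on the admissible cells by a positive constant independent of $\varepsilon$.

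**Step 4: reduced costs.** Define $u=v=1/6$ on $H$, $u=v=-1/6$ on $L$, and $v=-u=\varepsilon h$ on $U$. Put

$$R_i(r,c)=Y_i(r,c)-u_r-v_c\quad(i=1,2),\qquad R_i=Y_i\quad(i\ge3).$$

By construction, $R_i=0$ on $\operatorname{supp}X_i$. We claim that $R_i>0$ on all other admissible cells when $\varepsilon$ is small. There $Y_i=S$, so the claim is clear for $i\ge3$. For $i=1,2$ there are three cases.

- On $H\times H$, we have $S\ge1/2$ and $u_r+v_c=1/3$.
- On $H\times L$, $L\times H$ and $W\times W$, we have $u_r+v_c\le2(d+1)\varepsilon<S(r,c)$.
- At the cells $(\alpha,t)$ and $(\iota\pi^at,\alpha)$ of Step 3, we have $S=\theta(t)$. If $t$ lies in a double bundle, then $u_r+v_c=1/6+\varepsilon h(t)<\theta(t)$ at both cells. Otherwise $u_r+v_c\le1/6+(d+1)\varepsilon<1/5\le\theta(t)$.

**Step 5: local minimality.** Let $Z+D$ be a tuple of doubly stochastic matrices supported on admissible cells. Let $\mu(D)\ge0$ be the total mass of the $D_i$ outside the respective sets $\operatorname{supp}X_i$. Each $D_i$ has zero row and column sums, so Step 4 gives

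$$\sum_i\langle Y_i,D_i\rangle=\sum_i\langle R_i,D_i\rangle\ge c_0\,\mu(D)$$

for a constant $c_0>0$.

Among tuples with zero row and column sums, $\mathcal D$ is the kernel of the restriction to the cells outside the supports. Hence $\operatorname{dist}(D,\mathcal D)=O(\mu(D))$. The quadratic form $p$ vanishes on $\mathcal D$ by flatness, so $|p(D)|=O(\mu(D)\|D\|)$. By (1.1),

$$p(Z+D)\ge1+\tfrac12c_0\,\mu(D)$$

for small $D$. ∎

The next example shows that no threshold exists once the masses may differ.

**Theorem 2.** *Let $n=3$, $K\ge11$ and $0<\delta\le1/K$. Replace the row and column sums $\mathbf 1$ in* (P) *by $(1+\delta,1,\dots,1)^\top$. The problem remains feasible, and $p$ has a local minimizer with value $\delta^2$ over the corresponding polytope.*

*Proof.* Index rows and columns by $\mathbb Z_K$, with the larger mass at $0$. Let $E_{r,c}$ be the matrix units. For $k\ne0$ and $y\notin\{0,k\}$, the matrix

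$$S_k^y:=\sum_rE_{r,r+k}+\delta\,(E_{0,y}+E_{y-k,0}-E_{y-k,y})$$

is nonnegative and has the required marginals and zero trace. The triple $(S_1^4,S_2^6,S_3^8)$ is feasible.

Take $X_1=S_1^3$ and $X_2=S_2^3$. Their supports meet only in $(0,3)$. Let $\mathcal A$ be the set of off-diagonal cells outside these supports. It misses at most five cells in each row and column. By (H), each cell $(0,t)$ with $4\le t\le K-1$ lies on a permutation contained in $\mathcal A$. Choose one for each $t$, and let $Q$ be the average of these $K-4$ permutation matrices.

Choose $(a,b)\in\operatorname{supp}Q$ with $(a,0),(0,b)\in\mathcal A$. This is possible because only five rows and four columns are excluded. Put

$$X_3=Q+\delta(E_{0,b}+E_{a,0}-E_{a,b}).$$

Then $X_3\ge0$ has the required marginals, $X_3(0,t)>\delta$ for $t\ge4$, and $p(Z)=\delta^2$.

Let $Z'$ be a nearby point of the polytope, and put $a_i=X_i'(0,3)$ and $b_i=\max\{\delta-a_i,0\}$ for $i=1,2$. Column $i$ forces $X_i'(0,i)\le1$. So $X_i'$ has mass at least $b_i$ in row $0$ outside columns $i$ and $3$. In each off-diagonal cell of this kind, another block has an entry larger than $\delta$. The resulting products are distinct terms of $p$, whence

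$$p(Z')\ge a_1a_2+\delta b_1+\delta b_2\ge(\delta-b_1)(\delta-b_2)+\delta b_1+\delta b_2\ge\delta^2.\qquad∎$$

## 3 Main Results

We return to equal masses and work under the following assumption, which every multi-affine objective satisfies.

**Assumption 1.** The function $f$ is twice continuously differentiable near $\Omega$. On $\Omega$, its first partial derivatives are bounded in absolute value by $\kappa_1$, and its Hessian is bounded in spectral norm by $\kappa_2$.

We call $Z\in\Omega$ a *first-order point* of (P$_\beta$) if $\langle\nabla f_\beta(Z),Z'-Z\rangle\ge0$ for all $Z'\in\Omega$. It is a *second-order point* if, in addition, $\nabla^2f_\beta(Z)[D,D]\ge0$ for all $D\in\mathcal D$. Every local minimizer is a second-order point.

Consider a path of $G_i$ from a row to a column, with edges $e_1,\dots,e_\nu$. Its *drop* is the alternating sum

$$Y_i(e_1)-Y_i(e_2)+\dots+Y_i(e_\nu).$$

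We first show that stationarity limits every drop to about $2n/K$.

**Lemma 1.** *Suppose Assumption 1 holds, $\beta>0$, and $Z$ is a first-order point of* (P$_\beta$). *If a path of $G_i$ from a row to a column has $\nu$ edges and drop $\tau$, then*

$$(K-2)\tau+\langle X_i,Y_i\rangle\le2(n-1)+\big((K-2)\nu+3K-2\big)\frac{\kappa_1}\beta.$$

*Proof.* Put $\gamma=\kappa_1/\beta$ and $\tilde Y=Y_i+\beta^{-1}\nabla_{X_i}f(Z)$. The block $X_i$ minimizes $\langle\tilde Y,\cdot\rangle$ over the doubly stochastic matrices with zero diagonal. By linear programming duality, there are $u,v\in\mathbb R^K$ with

$$u_r+v_c\le\tilde Y(r,c)\qquad(r\ne c),$$

and equality holds on $\operatorname{supp}X_i$.

Let $\omega$ be the maximum of $u_r+v_c$ over all cells, including the diagonal ones. The alternating sum of $\tilde Y$ along the path telescopes to $u_r+v_c$, where $r$ and $c$ are its ends. Hence $\omega\ge\tau-\nu\gamma$. Also,

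$$\Sigma:=\sum_ru_r+\sum_cv_c=\langle X_i,\tilde Y\rangle\ge\langle X_i,Y_i\rangle-K\gamma.$$

Take a cell attaining $\omega$. Sum $u_r+v_c$ over its row, do the same over its column, and add the results. The total is $K\omega+\Sigma$. In each of the two sums, the diagonal cell contributes at most $\omega$, and the other cells contribute at most $n-1+(K-1)\gamma$. Thus

$$(K-2)\omega+\Sigma\le2(n-1)+2(K-1)\gamma.$$

Inserting the lower bounds on $\omega$ and $\Sigma$ proves the lemma. ∎

This already gives a bound for extreme points.

**Theorem 3.** *Suppose Assumption 1 holds, $K\ge2n$, and $\beta>4(K-1)\kappa_1/(K-2n+1)$. Then every extreme point of $\Omega$ that is a first-order point of* (P$_\beta$) *is feasible for* (P).

*Proof.* The blocks are permutation matrices. If $X_i$ shares a cell with another block, that cell is a path with $\nu=1$ and $\tau\ge1$, and $\langle X_i,Y_i\rangle\ge1$. Lemma 1 gives $K-2n+1\le4(K-1)\kappa_1/\beta$, a contradiction. ∎

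For global solutions, the general case reduces to extreme points [4]. Theorems 1 and 3 show that no such reduction is available for local minimizers. We can, however, reduce to flat points.

**Lemma 2.** *Suppose Assumption 1 holds and $\beta>2K\max\{\kappa_1,\kappa_2\}$. Then every second-order point of* (P$_\beta$) *is flat.*

*Proof.* It suffices to verify (1.2) for signed cycles $D_i,D_j$. Each has at most $2K$ nonzero entries.

Apply the second-order condition to the two directions whose only nonzero blocks are $D_i$ and $\pm D_j$. This yields $2\beta|\langle D_i,D_j\rangle|\le4K\kappa_2$. The inner product is an integer, so it vanishes.

By Birkhoff's theorem, each $\operatorname{supp}X_j$ contains the support of a permutation matrix $P_j$. Since $X_j-P_j\in\mathcal D_j$, the number

$$\langle Y_i,D_i\rangle=\sum_{j\ne i}\langle P_j,D_i\rangle$$

is an integer. The first-order condition along $\pm D_i$ gives $\beta|\langle Y_i,D_i\rangle|\le2K\kappa_1$, so this integer vanishes as well. ∎

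At a flat point, a collision could conceivably be spread over many tiny entries, making all drops tiny. The next lemma rules this out, with a constant independent of $n$ and $K$.

**Lemma 3.** *Let $Z\in\Omega$ be flat with $p(Z)>0$. Then there is an index $i$ such that $\langle X_i,Y_i\rangle\ge1/3$ and some path of $G_i$ from a row to a column has drop at least $1/3$.*

*Proof.* **Step 1: collisions form acyclic flows.** Since $Y_i$ is orthogonal to $\mathcal D_i$, there is a function $\phi_i$ on the $2K$ vertices of $G_i$ with

$$Y_i(r,c)=\phi_i(r)-\phi_i(c)\qquad\text{on }\operatorname{supp}X_i.$$

Call an edge of $G_i$ *shared* if $Y_i>0$ on it, and *private* otherwise.

Define a digraph $\Gamma_i$, with parallel arcs allowed, as follows. Its nodes are the connected components of the spanning subgraph of private edges, including isolated vertices. Each shared edge $(r,c)$ is an arc from the node of $r$ to the node of $c$. The function $\phi_i$ is constant on nodes and decreases strictly along arcs, so $\Gamma_i$ is acyclic.

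The entries of $X_i$ define a flow on $\Gamma_i$. The net outflow of a node is its number of rows minus its number of columns, which is an integer. By (F), the flow equals $\sum_{a\in\mathcal P_i}x_a\mathbf 1_a$. Here $x_a>0$, and each $a\in\mathcal P_i$ is a directed path, regarded as a set of cells, from a node with positive net outflow to one with negative net outflow.

Let $\mathcal P$ be the disjoint union of the $\mathcal P_i$. It is nonempty because $p(Z)>0$. Let $V$ be the disjoint union over $i$ of the sets of nodes with nonzero net outflow. Let $N\in\{0,1\}^{V\times\mathcal P}$ record the two ends of each path. Then

$$Nx\ge\mathbf 1,\qquad\operatorname{rank}N\le|V|-1.\tag{3.1}$$

The first relation follows from integrality. The second holds because the rows of $N$ indexed by initial nodes have the same sum as those indexed by terminal nodes.

**Step 2: the intersection form.** For $a\in\mathcal P_i$ and $b\in\mathcal P_j$, put $M_{ab}=|a\cap b|$ if $i\ne j$, and $M_{ab}=0$ if $i=j$. The matrix $M$ is symmetric with nonnegative integer entries. A cell in two supports is shared for both blocks. Therefore, for $a\in\mathcal P_i$,

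$$(Mx)_a=\sum_{e\in a}Y_i(e)>0.\tag{3.2}$$

This number is the decrease of $\phi_i$ along $a$.

Let $z\in\ker N$. For each $i$, the signed flow $\sum_{a\in\mathcal P_i}z_a\mathbf 1_a$ has zero net outflow at every node of $\Gamma_i$. On a connected bipartite graph, any real row and column sums with equal totals are realized by some real edge weights. Applying this within each node, we extend the signed flow over the private edges to a matrix $D_i(z)\in\mathcal D_i$. Private edges do not contribute to inner products between different blocks. By (1.2),

$$z^\top Mz'=\sum_{i\ne j}\langle D_i(z),D_j(z')\rangle=0\qquad(z,z'\in\ker N).\tag{3.3}$$

**Step 3: a dimension count.** As in the usual proof of Carathéodory's theorem, choose $y$ of minimal support in the nonempty set

$$\{y\ge0:\ Ny=Nx,\ My=Mx\}.$$

Let $\mathcal Q=\operatorname{supp}y$ and $\mathcal Z=\{z\in\ker N:\operatorname{supp}z\subseteq\mathcal Q\}$.

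The matrix $M$ is injective on $\mathcal Z$. Otherwise we could move $y$ along a nonzero element of $\mathcal Z\cap\ker M$ until a coordinate vanishes. By (3.3), $M$ maps $\mathcal Z$ into $(\ker N)^\perp$. Hence

$$|\mathcal Q|-\operatorname{rank}N\le\dim\mathcal Z\le\operatorname{rank}N,$$

and (3.1) gives $|\mathcal Q|\le2|V|-2$.

The paths in $\mathcal Q$ therefore have fewer than $4|V|$ ends in total. Some node of $V$ is an end of at most three of them. Since $Ny\ge\mathbf 1$, one of these paths, say $b$, has $y_b\ge1/3$. By (3.2), there is $a\in\mathcal P$ with $M_{ab}\ge1$. For this path,

$$(Mx)_a=(My)_a\ge y_b\ge\tfrac13.$$

**Step 4: back to $G_i$.** Suppose $a\in\mathcal P_i$. Let $r_0$ be the row of its first arc and $c_0$ the column of its last arc. Since nodes are connected, $r_0$ and $c_0$ are joined by a path of $G_i$. The drop of that path is

$$\phi_i(r_0)-\phi_i(c_0)=(Mx)_a\ge\tfrac13.$$

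Finally, let $F(t)$ be the mass of $X_i$ on the cells with $\phi_i(c)\le t<\phi_i(r)$, so that $\langle X_i,Y_i\rangle=\int_{\mathbb R}F(t)\,dt$. Since $\phi_i(r)\ge\phi_i(c)$ on every edge,

$$F(t)=\#\{\text{rows }r:\phi_i(r)>t\}-\#\{\text{columns }c:\phi_i(c)>t\}.$$

Thus $F(t)$ is a nonnegative integer. The path $a$ makes it positive for $\phi_i(c_0)\le t<\phi_i(r_0)$. Hence $\langle X_i,Y_i\rangle\ge1/3$. ∎

The bound on the drop cannot be improved. At the point constructed in Theorem 1, every drop in $G_1$ or $G_2$ has the form $u_r+v_c\le1/3$, and all other drops vanish.

Combining the three lemmas gives the upper bound.

**Theorem 4.** *Suppose Assumption 1 holds, $K\ge6n-4$, and*

$$\beta>\max\left\{2K\kappa_2,\ \frac{6K(K-1)}{K-6n+5}\,\kappa_1\right\}.$$

*Then every second-order point of* (P$_\beta$) *is feasible for* (P). *In particular, every local minimizer of* (P$_\beta$) *is a local minimizer of* (P).

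*Proof.* Let $Z$ be a second-order point with $p(Z)>0$. Since $0<K-6n+5\le K-1$, Lemma 2 applies, and $Z$ is flat. Take the index and the path provided by Lemma 3. The path has at most $2K-1$ edges, so Lemma 1 yields

$$\frac{K-1}3\le2(n-1)+\big((K-2)(2K-1)+3K-2\big)\frac{\kappa_1}\beta=2(n-1)+2K(K-1)\frac{\kappa_1}\beta.$$

Equivalently, $K-6n+5\le6K(K-1)\kappa_1/\beta$. This contradicts the choice of $\beta$. The last assertion follows because $f_\beta=f$ on the feasible set of (P). ∎

For $K\ge12n$, it suffices to take $\beta>12K\max\{\kappa_1,\kappa_2\}$.

**Corollary 1.** *We have $K^*(n)\le6n-4$ for $n\ge2$ and $K^*(n)\ge6n-27$ for $n\ge14$. Hence $K^*(n)=6n+O(1)$.*

*Proof.* The upper bound is Theorem 4. For the lower bound, apply Theorem 1 with $K=6n-28$. For $f\equiv0$, the resulting point is a trap for every $\beta>0$. ∎

## 4 Conclusions and Perspectives

On a mesh of equal masses, about six elements per electron ensure that the $\ell_1$ penalty has only feasible local minimizers for large $\beta$, and the factor six is optimal. Stationarity permits drops of at most about $2n/K$, while a flat collision forces a drop of at least $1/3$. Theorem 1 shows that both estimates can be nearly attained at the same point.

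Three questions remain open.

1. The additive constant in $K^*(n)$ is not determined here.
2. The traps of Theorem 1 are not isolated, and we do not claim that they occur for the Coulomb objective. The sharp threshold for that objective, and the one for extreme points, are unknown. Theorem 3 bounds the latter by $2n$.
3. The adaptive meshes of [3] have only approximately equal masses. Theorem 2 rules out an extension of Theorem 4 to all such meshes, but the trap it exhibits has the small violation $\delta^2$. It would be useful to bound the violation at every trap in terms of the imbalance of the masses.
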